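\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\uu}{\mathbb{U}}
\newcommand{\nc}{\nabla^c}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Diag}{\operatorname{Diag}}

\begin{document}
\title{A direct proof of the error bound for generalized centred simplex gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hare, Jarry-Bolduc and Planiden showed that the generalized centred simplex
gradient has error $O(\Delta^2)$, where $\Delta$ is the sampling radius. We
prove their bound, with the same constant, by shrinking the sample set towards
its reference point and differentiating the error twice in the scale factor.
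No Taylor estimate is needed, and one calculation covers sample sets of every
size and rank. Examples show that the bound is attained, and that the proof
still works for functions that violate the Taylor estimate used in the
original argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative-free optimization, an algorithm has access to the values of the
objective function but not to its gradient \cite{AH,CSV}. Many methods
compensate by fitting a linear model to sampled values. The gradient of the
model is a \emph{simplex gradient}, and its error is $O(\Delta)$ on well-poised
sample sets of radius $\Delta$. Sampling each direction on both sides of the
reference point produces the \emph{centred simplex gradient}, whose error is
$O(\Delta^2)$.

For $n$ independent directions in $\R^n$, the second-order bound can be found
in \cite{Kelley} and \cite[Theorem 9.13]{AH}. Coope and Tappenden
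\cite[Theorem 22]{CT} give it for the $n+1$ directions of a minimal positive
basis. Hare, Jarry-Bolduc and Planiden \cite{HJP} allow any number of
directions by introducing the \emph{generalized centred simplex gradient}
(GCSG). Their main result is an error bound in two parts: Theorem 3.3 of
\cite{HJP} treats spanning directions, and Theorem 3.6 treats fewer than $n$
independent directions. Their proof takes the standard route. It quotes a
second-order Taylor estimate, subtracts two expansions and bounds the two
remainders separately.

The goal of this note is a simpler proof of both parts. We regard the error as
a function of a scale factor $t\in[0,1]$ applied to the directions. This
function and its derivative vanish at $t=0$, and its second derivative is a
difference of two Hessians, which the Lipschitz hypothesis bounds directly.
Two integrations finish the proof.

The ingredients have precedents. Differentiating the error of a symmetric
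formula with respect to the step length is a textbook device for the midpoint
and Simpson rules. The closest recent argument that we know is that of Chen,
Hare and Roberts \cite[Lemmas 29 and 30]{CHR}, who estimate second differences
by regrouping Taylor remainders into integrals of Hessian differences. Our
error is also an integral of this kind, but we reach it without forming
expansions. The use of one projection for all ranks appears, for the uncentred
simplex gradient, in \cite[Proposition 2.10]{HJP2}, so we claim no credit for
removing the rank condition. What we offer is the shorter argument.

Section \ref{sec:prel} fixes notation. Section \ref{sec:bound} proves the
bound, compares the proof with the earlier one and gives two examples.
Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

Our notation is that of \cite{HJP}. Vectors carry the Euclidean norm and
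matrices the induced norm. The open ball with centre $x$ and radius $\Delta$
is $B(x,\Delta)$, and $e^1,\dots,e^n$ is the standard basis of $\R^n$.

\begin{df}[Moore--Penrose pseudoinverse \cite{Penrose}]
For a real matrix $A$, the \emph{pseudoinverse} $A^\dagger$ is the only matrix
such that $AA^\dagger A=A$, $A^\dagger AA^\dagger=A^\dagger$, and both
$AA^\dagger$ and $A^\dagger A$ are symmetric.
\end{df}

\begin{df}[Generalized centred simplex gradient \cite{HJP}]
Let $\X=\langle x^0,x^0+d^1,\dots,x^0+d^m\rangle$, $m\geq1$, be an ordered set
of distinct points in $\R^n$. Its \emph{radius} is $\Delta=\max_i\|d^i\|$. Put
$S=[d^1~\cdots~d^m]$ and $\widehat S=S/\Delta$. For a real function $f$ defined
at the points $x^0\pm d^i$, the \emph{GCSG} is
\[
\nc f(\X)=(S^\top)^\dagger\delta^c,\qquad\text{where}\quad
\delta^c_i=\frac{f(x^0+d^i)-f(x^0-d^i)}{2}.
\]
\end{df}

Note that $(\widehat S^\top)^\dagger=\Delta(S^\top)^\dagger$. Let $\uu$ be the
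span of $d^1,\dots,d^m$, let $\Proj_\uu$ be the orthogonal projection onto
$\uu$, and set $f_\uu(y)=f(x^0+\Proj_\uu(y-x^0))$. When $\rank S=n$, we have
$f_\uu=f$.

We recall why $P=(S^\top)^\dagger S^\top$ equals $\Proj_\uu$. Since
$P=P^\top=S\big((S^\top)^\dagger\big)^\top$, every $Py$ lies in $\uu$. Since
$S^\top P=S^\top$, every $y-Py$ is orthogonal to $\uu$. Hence $P=\Proj_\uu$.
For $f$ differentiable at $x^0$, the identity
$P(S^\top)^\dagger=(S^\top)^\dagger$ and the chain rule now give, respectively,
\begin{equation}\label{eq:proj}
\begin{aligned}
\nc f(\X)&=\Proj_\uu\nc f(\X),\\
\nabla f_\uu(x^0)&=\Proj_\uu\nabla f(x^0)=(S^\top)^\dagger S^\top\nabla f(x^0).
\end{aligned}
\end{equation}

\section{Error bound for the GCSG}\label{sec:bound}

\subsection{Sample sets of any size and rank}

The next statement contains \cite[Theorem 3.3]{HJP}, which is the case
$\rank S=n$, and \cite[Theorem 3.6]{HJP}, which is the case $\rank S=m<n$.
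Those theorems assume in addition that $f$ is $\mathcal C^3$.

\begin{thm}\label{thm:main}
Suppose that $f$ is $\mathcal C^2$ on $B(x^0,\overline\Delta)$ and that
$\nabla^2f$ is $L$-Lipschitz there. If $\X$ has radius
$\Delta<\overline\Delta$, then
\begin{align*}
\|\nc f(\X)-\nabla f_\uu(x^0)\|
&=\|\Proj_\uu\nc f(\X)-\Proj_\uu\nabla f(x^0)\|\\
&\leq\frac{L\sqrt m}{6}\big\|(\widehat S^\top)^\dagger\big\|\Delta^2.
\end{align*}
When $\rank S=n$, the left-hand side is $\|\nc f(\X)-\nabla f(x^0)\|$.
\end{thm}

\begin{proof}
Define $r:[0,1]\to\R^m$ by
\[
r_i(t)=\frac{f(x^0+td^i)-f(x^0-td^i)}{2}-t\,(d^i)^\top\nabla f(x^0).
\]
Then $r_i(0)=r_i'(0)=0$. As the points $x^0\pm td^i$ are at most $2t\Delta$
apart,
\begin{equation}\label{eq:key}
|r_i''(t)|=\tfrac12\Big|(d^i)^\top
\big(\nabla^2f(x^0+td^i)-\nabla^2f(x^0-td^i)\big)d^i\Big|\leq L\Delta^3t.
\end{equation}
Integrating twice from $0$ gives $|r_i(1)|\leq L\Delta^3/6$. By
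\eqref{eq:proj}, both differences in the statement equal
$(S^\top)^\dagger r(1)$, and
\[
\big\|(S^\top)^\dagger r(1)\big\|
\leq\big\|(S^\top)^\dagger\big\|\sqrt m\,\frac{L\Delta^3}{6}
=\frac{L\sqrt m}{6}\big\|(\widehat S^\top)^\dagger\big\|\Delta^2.\qedhere
\]
\end{proof}

\subsection{Comparison with the Taylor argument}

Nothing in this subsection is needed for Theorem \ref{thm:main}. The proof in
\cite{HJP} has four stages.
\begin{itemize}
\item[(a)] It quotes the estimate \cite[Theorem 3.1]{HJP}
\begin{equation}\label{eq:taylor}
\Big|f(x^0+d)-f(x^0)-d^\top\nabla f(x^0)-\tfrac12d^\top\nabla^2f(x^0)d\Big|
\leq\frac L6\|d\|^3.
\end{equation}
\item[(b)] It expands at $d$ and at $-d$, subtracts to cancel the constant and
quadratic terms, and combines the remainders by the triangle inequality
\cite[Lemma 3.2]{HJP}.
\item[(c)] For $\rank S=n$, it applies a left inverse of $S^\top$.
\item[(d)] For $\rank S=m<n$, it repeats the estimate using a right inverse of
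$S^\top$ and two cited results on projections.
\end{itemize}

Stages (c) and (d) can be merged by the projection formula, as in \cite{HJP2}.
The saving beyond that lies in (a) and (b). A direct proof of
\eqref{eq:taylor} bounds the second derivative of the Taylor remainder along a
segment and integrates twice. Spending the same effort on $r_i$ yields the
conclusion of (b) at once. Thus the whole analytic part of our proof costs no
more than the result that \cite{HJP} quotes as its starting point, and stage
(b) disappears. The terms involving $f(x^0)$ and $\nabla^2f(x^0)$, which the
Taylor argument introduces and then cancels, never have to be written down.

The first example shows that nothing is lost in the constant.

\begin{ex}\label{ex:sharp}
Let $x^0=0$ and $f(y)=\frac L6\sum_{j=1}^ny_j^3$ with $L>0$. Then
$\nabla f(0)=0$, and $\nabla^2f(y)=L\Diag(y)$ is $L$-Lipschitz. Fix
$1\leq k\leq n$, let $E=[e^1~\cdots~e^k]$, and take $S=\Delta E$ or
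$S=\Delta[E~~{-E}]$. The matrix $(\widehat S^\top)^\dagger$ is $E$ or
$\frac12[E~~{-E}]$, respectively. For either choice,
\[
\sqrt m\,\big\|(\widehat S^\top)^\dagger\big\|=\sqrt k
\qquad\text{and}\qquad
\nc f(\X)=\frac{L\Delta^2}{6}(e^1+\dots+e^k),
\]
so Theorem \ref{thm:main} holds with equality. In the terminology of
\cite{HJP}, the two choices are determined and overdetermined when $k=n$, and
underdetermined and undetermined (rank-deficient) when $k<n$.
\end{ex}

The Lipschitz hypothesis enters our proof only in \eqref{eq:key}, where it
compares a point with its reflection. The proof is therefore valid, unchanged,
for any $\mathcal C^2$ function satisfying
\begin{equation}\label{eq:reflect}
\|\nabla^2f(x^0+y)-\nabla^2f(x^0-y)\|\leq2L\|y\|
\qquad\text{whenever }\|y\|\leq\Delta.
\end{equation}
The second example uses this to confirm that \eqref{eq:taylor} is not hidden
in the argument.

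\begin{ex}
Let $x^0=0$ and $f(y)=y^3+|y|^{5/2}$ on $\R$. The second derivative
$f''(y)=6y+\frac{15}{4}|y|^{1/2}$ is continuous and $f''(y)-f''(-y)=12y$, so
\eqref{eq:reflect} holds with $L=6$. For $\X=\langle0,\Delta\rangle$, our proof
bounds the error by $\Delta^2$, which is its exact value. On the other hand,
for $d>0$ the left-hand side of \eqref{eq:taylor} is $d^3+d^{5/2}$. Hence
\eqref{eq:taylor} fails near $0$ for every constant $L$.
\end{ex}

\section{Conclusion}\label{sec:conc}

The error bounds of \cite{HJP} for the GCSG follow from the single estimate
\eqref{eq:key}, the fundamental theorem of calculus and the definition of the
pseudoinverse. The original proof was already elementary. The present one
removes its Taylor estimate, its cancellation lemma and its division into
cases, and it shows that only Hessians at reflected points need to be compared.

Example \ref{ex:sharp} rules out a smaller universal constant, but its sample
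sets are very regular. Finding the exact worst-case error for a prescribed
matrix $S$ is a natural further question, which we have not addressed.

\end{document}
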